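# Deep ReLU Networks Can Have Surprisingly Many Complicated Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear region (polytope) of a ReLU network has at most as many faces as the network has neurons, and in experiments it has far fewer. We determine how many polytopes can be exceptions. Consider $d\ge2$ inputs, $L$ hidden layers of width $n\ge 9d$, and any threshold $k=mn+j\le nL$ with $1\le j\le n$. The maximum number of polytopes with at least $k$ faces is
$$n^{dL-2m}\max\{j^{-3},(jn)^{-1}\},$$
up to a factor $C^L$ with $C$ depending only on $d$. For polytopes bounded by every neuron we also find the leading constant: their maximum number is $\big((1+o(1))\,n^{d-2}/(d-2)!\big)^L$, uniformly in $L$. In odd dimensions, $(n-O(1))^L$ polytopes of one network can simultaneously attain McMullen's upper bound for $nL$ facets. In even dimensions at most one can. The lower bounds come from a layer that folds the input space while contributing all of its neurons as faces.

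**Impact Statement.** The histogram of face numbers has been proposed as a measure of the simplicity of a ReLU network, but its theory has concentrated on the mean. We give matching upper and lower bounds for its whole tail. They show how much simplicity the architecture guarantees, independently of initialization and training.

## I. Introduction

A ReLU network cuts its input space into convex polytopes and computes an affine function on each of them. Two features of this partition have been used to measure the complexity of a network.

The first is the number of polytopes. With $d$ inputs and $L$ hidden layers of width $n$, its maximum has order $n^{dL}$ for fixed $d$ and $L$ [2], [3], although randomly initialized networks have far fewer [4]. The second is their shape. Fan *et al.* [1] measure shape by the number of faces (#faces), which cannot exceed the number $\Gamma=nL$ of neurons. They call a polytope *complicated* if it has at least $\Gamma/2$ faces. They construct a network in which one polytope has $\Gamma$ faces, observe that ordinary networks have simple polytopes, and give bounds on the average #faces.

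A wide gap separates the example from the bounds. Even a mean of $O(d)$ would only limit the complicated polytopes to an $O(d/\Gamma)$ share of up to $n^{dL}$. Meanwhile, the standard folding layer [2] cuts space into boxes and contributes at most $2d$ faces to a polytope. Can the polytopes of a deep network be numerous and complicated at the same time?

They can, and we find the trade-off at every threshold. We make three contributions.

- **The worst-case histogram.** We determine the maximum number of polytopes with at least $k$ faces for all $1\le k\le\Gamma$ (Theorems 2 and 3). Each additional $n$ faces cost a factor $n^2$. In particular, for fixed $d$ and $L$, the maximum number of complicated polytopes is $\Theta(n^{dL-2\lceil L/2\rceil})$. We also settle the zero-bias and low-rank settings of [1].

- **Polytopes bounded by every neuron.** Their maximum number grows by a factor $(1+o(1))n^{d-2}/(d-2)!$ per layer (Theorem 6). With three inputs, the single polytope of [1] can be improved to $(n-12)^L$ polytopes, and cannot be improved beyond $(n+32)^L$.

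- **Polytopes that are extremal in every face dimension.** More generally, we count the polytopes in which any $\rho$ neurons meet on the boundary. It follows that a wide network can have exponentially many polytopes attaining the Upper Bound Theorem exactly when $d$ is odd (Theorem 7).

## II. Related Work

**Polytopes of ReLU networks.** Montúfar *et al.* [2] multiply polytopes by folding the input with alternating sums of ReLUs, and Serra *et al.* [3] refine the resulting counts. We use this idea as well. On shapes, the closest work is [1], which also contains a two-layer example in which a cone with many faces is sliced repeatedly. The average #faces in a hyperplane arrangement is at most $2d$ [5]. Gaines and Bi [6] state the same bound for generic deep networks and report right-skewed histograms. None of these averages is used below.

**Cells with many faces in arrangements.** For one hidden layer our questions are classical. Tight bounds on the total #faces of a set of cells are due to Clarkson *et al.* [7] in the plane and to Agarwal and Aronov [8] in higher dimensions, with lower bounds going back to [9], [10]. Cells bounded by every hyperplane were studied by Roudneff [11], using cyclic arrangements, and by Bárány *et al.* [12]. Their neighborly generalization is studied in [13], [14].

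We claim no novelty for $L=1$, and the lower bound for $k\le n$ follows by folding one-layer examples. The new range is $n<k\le\Gamma$, where one polytope must collect faces from several layers. Our construction draws on Gale's evenness argument [15] and on the link between total positivity and cyclic polytopes [16]. Lemma 4 uses Elekes's grid of lines [17] and the device of opening a multiple point into a polygon [9].

## III. Preliminaries

Networks are fully connected, with $d\ge2$ inputs and $L$ hidden layers of $n$ neurons. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. A *face* is a facet unless a dimension is specified, and $f(P)$ is the #faces of $P$.

We work on $\mathbb R^d$, so polytopes may be unbounded. On the box $[-B,B]^d$ used in [1], the maxima are the same if the walls are not counted as faces. Indeed, restriction can only lose faces, and rescaling the input brings any finite set of points into the box.

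**Definition 1 (Polytopes).** An activation pattern $\sigma$ assigns a sign $\sigma_z\in\{\pm1\}$ to each hidden neuron $z$. Let $P_\sigma$ be the set of inputs at which every pre-activation is nonzero and has the assigned sign. The nonempty sets $P_\sigma$ are the *polytopes* of the network. We write $M(k)$ for the maximum, over all parameters, of the number of polytopes with at least $k$ faces.

**Preliminary 1 (Freezing a pattern).** Replace the ReLU at $z$ by the identity if $\sigma_z=1$ and by zero otherwise. The pre-activations become affine functions $h_z^\sigma$, which we call *frozen*. Those of layer $\ell$ depend only on the signs in earlier layers. Induction on the layers gives
$$P_\sigma=\{x:\ \sigma_zh^\sigma_z(x)>0\text{ for all }z\}.$$

**Preliminary 2 (Witnesses).** Given affine functions $g_1,\dots,g_s$, a *witness* for $I\subseteq\{1,\dots,s\}$ is a point at which $g_i=0$ for $i\in I$ and $g_i>0$ for $i\notin I$. The list is *$\rho$-complete* if every $I$ with $0\le|I|\le\rho$ has a witness. A polytope $P_\sigma$ is $\rho$-complete if the list $(\sigma_zh_z^\sigma)_z$ is.

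A list is $1$-complete exactly when $\{g_1>0,\dots,g_s>0\}$ is nonempty and has $s$ faces: the witnesses for $\{i\}$ are the relative interior points of the $i$-th face. Thus the $1$-complete polytopes are those with $\Gamma$ faces.

**Preliminary 3 (Flag-positive matrices).** Let $\mathcal P_s$ be the space of real polynomials in $t$ of degree at most $s$, with $\mathcal P_{-1}=\{0\}$. We identify a linear functional on $\mathcal P_D$ with the row of its values on $1,t,\dots,t^D$. A matrix of such rows is *flag-positive* if, for each $s\le D+1$, any $s$ rows taken in order and the first $s$ columns have positive determinant. This is an open condition. Evaluations at increasing points satisfy it, by the Vandermonde formula.

## IV. Construction of Many Complicated Polytopes

Fix an integer $1\le\rho\le d/2$, and put
$$D=2\rho,\qquad e=d-2\rho .$$
The input will be a polynomial of degree at most $d$. Each layer uses $e$ roots of this polynomial to select an activation pattern. The remaining factor, of degree $D$, supplies the witnesses.

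### A. Two Facts on Flag-Positive Matrices

The first fact is Gale's argument [15]. The second allows different layers to share the same $D$ dimensions.

**Lemma 1.** *Let $A$ be flag-positive with rows $a_1,\dots,a_s$, where $s\ge D+1$. Then every $I$ with $|I|\le\rho$ has a witness that is a monic polynomial of degree $D$.*

*Proof.* The set $I$ lies in a union $F$ of $\rho$ disjoint pairs of consecutive indices. For even $s$, choose among $\{1,2\},\{3,4\},\dots$. For odd $s$, first discard an odd index outside $I$, which exists since there are at least $\rho+1$ odd indices, and pair up the rest.

Let $A_F$ consist of the rows in $F$. Define $p\in\mathcal P_D$ by requiring
$$a(p)=\det\begin{pmatrix}a\\ A_F\end{pmatrix}$$
for every row vector $a$. Then $a_i(p)=0$ for $i\in F$. For $i\notin F$, sorting the rows moves $a_i$ past whole pairs, so $a_i(p)>0$. Taking $a=(0,\dots,0,1)$ shows that the coefficient of $t^D$ is positive, because $D$ is even.

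The rows of $A_F$ are independent, so some $p'$ has $a_i(p')=0$ on $I$ and $a_i(p')=1$ on $F\setminus I$. Take $p+\delta p'$ for small $\delta>0$ and normalize. ∎

For $\varepsilon>0$ and an integer $\ell\ge0$, define an invertible map of $\mathcal P_D$ by
$$(T_\ell p)(t)=p(\ell+\varepsilon t).$$

**Lemma 2.** *If $A_0,\dots,A_m$ are flag-positive, then so is the matrix obtained by stacking $A_0T_0,\dots,A_mT_m$, for all sufficiently small $\varepsilon>0$.*

*Proof.* Put $\delta_{\ell,r}(p)=p^{(r)}(\ell)/r!$. A row $(\alpha_0,\dots,\alpha_D)$ of $A_\ell$ becomes $\sum_r\alpha_r\varepsilon^r\delta_{\ell,r}$. Choose a set $I_\ell$ of $s_\ell$ rows from each block, with $s=\sum s_\ell\le D+1$. By multilinearity, their minor on the first $s$ columns is
$$\sum_{\Lambda_0,\dots,\Lambda_m}\ \prod_{\ell}\Big(\varepsilon^{\sum_{r\in\Lambda_\ell}r}\det A_\ell[I_\ell,\Lambda_\ell]\Big)\cdot\det\big[\delta_{\ell,r}(t^i)\big].$$
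Here $\Lambda_\ell$ ranges over the $s_\ell$-subsets of $\{0,\dots,D\}$. The last determinant has rows $(\ell,r)$ with $r\in\Lambda_\ell$, in lexicographic order, and columns $0\le i<s$.

The lowest power of $\varepsilon$ occurs only when $\Lambda_\ell=\{0,\dots,s_\ell-1\}$ for all $\ell$. In that term the minors of the $A_\ell$ are positive. The last factor is the confluent Vandermonde determinant $\prod_{\ell<\ell'}(\ell'-\ell)^{s_\ell s_{\ell'}}$, which is positive too. ∎

### B. One Layer

Choose integers $K\ge e$ and $b\ge 2D+4$ with $Kb+d+2\le n$, and put
$$N=\binom Ke\,(b-2D-3)^e. \tag{1}$$
Our layer acts on pairs $(p,u)\in\mathcal P_D\times\mathcal P_{e-1}\cong\mathbb R^{d+1}$. Such a pair encodes the polynomial $R=t^ep+u\in\mathcal P_d$.

Let $Z=\{0,b,2b,\dots,Kb\}\cup\{n\}$. For $w\in\{0,\dots,n\}$, put $r_w=0$ if $w\in Z$ and $r_w=R(w)$ otherwise. The pre-activations are
$$h_i(p,u)=r_{i-1}+r_i,\qquad i=1,\dots,n. \tag{2}$$
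For $\sigma\in\{\pm1\}^n$, let $y^\sigma(p,u)$ be the frozen output. Its $i$-th entry is $h_i(p,u)$ if $\sigma_i=1$ and $0$ otherwise.

**Lemma 3.** *There are a set $\Sigma$ of $N$ sign vectors and linear maps $E:\mathbb R^n\to\mathcal P_D$ and $S:\mathbb R^n\to\mathcal P_{e-1}$ such that the following hold for every $\sigma\in\Sigma$.*

1. *We have $\sigma_i=1$ for $i>Kb$. The values $h_i(p,u)$ with $i>Kb$ determine $(p,u)$, and $Ey^\sigma(p,u)=p$.*
2. *The equation $Sy^\sigma(p,u)=v$ has a unique solution $u=U_\sigma(p,v)$, which is linear in $(p,v)$.*
3. *The functionals $p\mapsto\sigma_ih_i(p,U_\sigma(p,0))$, $i=1,\dots,n$, form a flag-positive matrix $A_\sigma$.*

*Proof.* Call $[(\kappa-1)b,\kappa b]$ the $\kappa$-th block, for $1\le\kappa\le K$. Choose $e$ blocks, and in each of them choose an integer at distance at least $D+2$ from both ends. There are $N$ such sets $J$. For each, put
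$$\pi(t)=\prod_{w\in J}(t-w),\qquad \sigma_i=\operatorname{sign}\pi(i-\tfrac12).$$
We have $\sigma_w\ne\sigma_{w+1}$ exactly for $w\in J$. So these $N$ vectors are distinct, and we let $\Sigma$ be their set.

*Part 1.* All roots of $\pi$ are below $Kb$, so $\sigma_i=1$ for $i>Kb$. Since $r_{Kb}=0$, these $h_i$ successively determine $R(Kb+1),\dots,R(Kb+d+1)$. Interpolation recovers $R$, and hence $(p,u)$, by a linear map that does not depend on $\sigma$. This defines $E$.

*Part 2.* Define
$$s_\kappa(y)=\sum_{i=(\kappa-1)b+1}^{\kappa b}(-1)^iy_i,\qquad Sy=\sum_{\kappa=1}^K s_\kappa(y)\,v_\kappa,\qquad v_\kappa=\sum_{0\le i<e}\kappa^it^i .$$
Sums of consecutive terms $(-1)^ih_i=(-1)^ir_i-(-1)^{i-1}r_{i-1}$ telescope, and $r$ vanishes at the ends of every block. If block $\kappa$ misses $J$, its neurons are all active or all inactive, so $s_\kappa(y^\sigma)=0$. If it contains $w\in J$, exactly the neurons on one side of $w$ are active, so $s_\kappa(y^\sigma)=\pm R(w)$. Any $e$ of the $v_\kappa$ are independent. Therefore
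$$Sy^\sigma(p,u)=0\iff R\text{ vanishes on }J. \tag{3}$$
For $p=0$, condition (3) forces $u=0$, since $\deg u<e$. Hence $u\mapsto Sy^\sigma(0,u)$ is invertible.

*Part 3.* By (3), $u=U_\sigma(p,0)$ means that $R=\pi q$ for some $q\in\mathcal P_D$. The linear map $p\mapsto q$ preserves degrees and leading coefficients. It is therefore unitriangular and leaves minors on initial columns unchanged. So we may check flag-positivity in terms of $q$.

Let $X=\{0,\dots,n\}\setminus(Z\cup J)$. Since $\pi$ has no root in $(i-1,i)$,
$$\sigma_ih_i=\sum_{w\in\{i-1,i\}\cap X}|\pi(w)|\,q(w).$$
The matrix of these functionals is a product $GV$. The rows of $V$ are the functionals $q\mapsto|\pi(w)|q(w)$ for $w\in X$, so $V$ is flag-positive. The entry $G_{iw}$ is $1$ if $w\in\{i-1,i\}$ and $0$ otherwise. All minors of $G$ are nonnegative, since $G$ is a submatrix of a nonnegative bidiagonal matrix.

A linear dependence $(\gamma_i)$ among the rows of $G$ satisfies $\gamma_w+\gamma_{w+1}=0$ for all $w\in X$. A nonzero dependence therefore involves all the rows $w'+1,\dots,w''$, for some consecutive elements $w'<w''$ of $Z\cup J$. By construction $w''-w'\ge D+2$. Thus any $s\le D+1$ rows of $G$ are independent and have a positive $s\times s$ minor. The Cauchy–Binet formula now shows that $GV$ is flag-positive. ∎

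### C. Many Layers

For $j\ge0$, let
$$Q_j=\{x\in\mathbb R^d:\ x_1+ax_2+a^2>0\text{ for }a=1,\dots,j\},$$
with $Q_0=\mathbb R^d$. This set has $j$ faces, since any point with $(x_1,x_2)=(a^2,-2a)$ is a witness for the $a$-th inequality.

**Theorem 1.** *Let $N$ be as in (1).*

*(a) For every $m\ge1$, some network with $d$ inputs and $m$ hidden layers of width $n$ has at least $N^m$ bounded $\rho$-complete polytopes.*

*(b) Let $\rho=1$. For all $m,j\ge0$, some network with $d$ inputs and $m$ hidden layers of width $n$ has at least $N^m$ polytopes $P$ with $f(P\cap Q_j)=mn+j$.*

*Proof.* For $m=0$ the only polytope is $\mathbb R^d$, and (b) holds. Let $m\ge1$, and take $j=0$ in case (a).

We first build a bias-free network with input $(p,u_1)\in\mathbb R^{d+1}$. Layer $\ell$ has pre-activations $h_i(p_\ell,u_\ell)$ and output $y_\ell$, where
$$p_1=T_1p,\qquad p_{\ell+1}=T_{\ell+1}T_\ell^{-1}Ey_\ell,\qquad u_{\ell+1}=\lambda Sy_\ell .$$
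The parameters $\varepsilon$ and $\lambda$ will be chosen below.

Freeze a pattern $(\sigma^1,\dots,\sigma^m)\in\Sigma^m$. By Lemma 3, $p_\ell=T_\ell p$ for all $\ell$. Given $p$, define backwards
$$u_m=U_{\sigma^m}(T_mp,0),\qquad u_\ell=U_{\sigma^\ell}(T_\ell p,\ u_{\ell+1}/\lambda).$$
These are exactly the values that the frozen network computes from the input $(p,u_1)$. They are linear in $p$. By downward induction, the map $p\mapsto u_\ell$ converges to $p\mapsto U_{\sigma^\ell}(T_\ell p,0)$ as $\lambda\to\infty$. On these inputs, the signed frozen pre-activations of layer $\ell$ are thus functionals of $p$ that converge to the rows of $A_{\sigma^\ell}T_\ell$.

Put the $j$ functionals $p\mapsto p(\varepsilon a)$, $a=1,\dots,j$, in front of these $mn$ functionals. They form $A_0T_0$, where $A_0$ consists of the evaluations at $1,\dots,j$. There are finitely many patterns, so Lemma 2 gives one $\varepsilon$ for which all the limiting matrices are flag-positive. By openness, one finite $\lambda$ makes all the actual matrices flag-positive. By Lemma 1, for each pattern, every set of at most $\rho$ of the $j+mn$ functionals has a witness $(p,u_1)$ with $p$ monic of degree $D$.

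For (a), let $\omega$ be the sum of the first-layer pre-activations with $i>Kb$. There are more than $\rho$ of them, so $\omega>0$ at every witness. Restrict the network to the affine hyperplane $\omega=1$, and scale the witnesses onto it. This gives a network with $d$ inputs and $N^m$ polytopes that are $\rho$-complete. On each of them the summands of $\omega$ lie in $[0,1]$. They determine the input linearly, so the polytopes are bounded.

For (b), restrict instead to monic $p$. Write $p=t^2+\varepsilon x_2t+\varepsilon^2x_1$, and let $x_3,\dots,x_d$ be the coefficients of $u_1$. Then $p(\varepsilon a)=\varepsilon^2(x_1+ax_2+a^2)$. Hence the $mn+j$ inequalities defining $P\cap Q_j$ form a $1$-complete list. ∎

### D. A Copying Layer

One more layer, placed in front, copies the polytopes and supplies the faces of $Q_j$.

**Lemma 4.** *Suppose a network has $\mu$ polytopes $P$ with $f(P\cap Q_j)\ge k\ge1$. Let $X_1,\dots,X_d$ be positive integers with*
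$$2(X_1+\dots+X_d)+j\big(X_1+j(X_2-1)\big)\le n. \tag{4}$$
*Then adding a first layer of width $n$ produces a network with at least $\mu X_1\cdots X_d$ polytopes that have at least $k$ faces.*

*Proof.* Take an open ball $W$ that meets the relative interior of every face of the $\mu$ sets $P\cap Q_j$. Choose $H$ so large that $W\subset(-H/3,H/3)^d$ and $|y_1+ay_2+a^2|<H$ on $W$ for $1\le a\le j$. Write $[s]_+=\max\{s,0\}$ and
$$\phi_i(s)=[s+\tfrac H3]_+-\tfrac H3-3\sum_{r=0}^{X_i-2}\Big([s-rH-\tfrac H3]_+-[s-rH-\tfrac{2H}3]_+\Big).$$
This uses $2X_i-1$ neurons. It satisfies $\phi_i(rH+s)=s$ for $r=0,\dots,X_i-1$ and $|s|<H/3$. Feed $(\phi_1(x_1),\dots,\phi_d(x_d))$ to the given network.

Add to the new layer the neurons with pre-activations
$$g_{a,\beta}(x)=x_1+ax_2+a^2-\beta H,$$
for integers $1\le a\le j$ and $0\le\beta\le X_1-1+a(X_2-1)$. By (4), fewer than $n$ neurons have been used. Give the others the constant pre-activation $1$.

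Let $\alpha\in\prod_i\{0,\dots,X_i-1\}$ and $x=H\alpha+y$ with $y\in W$. The given network receives $y$. The neurons of the $\phi_i$ have constant nonzero signs, and these signs determine $\alpha$. Moreover,
$$g_{a,\beta}(x)=y_1+ay_2+a^2+(\alpha_1+a\alpha_2-\beta)H .$$
This has a constant nonzero sign unless $\beta=\alpha_1+a\alpha_2$. The $j$ exceptional functions are the ones defining $Q_j$.

Hence a polytope of the new network meets $H\alpha+W$ exactly in $H\alpha+(P\cap Q_j\cap W)$, and so has at least $k$ faces. Different pairs $(\alpha,P)$ give different patterns. ∎

## V. The Worst-Case Histogram of #Faces

For real $a>0$, put
$$\tau(a)=\max\{a^{-3},(an)^{-1}\}.$$
Define $\psi$ on the integers by $\psi(k)=1$ for $k\le0$ and
$$\psi(mn+j)=n^{-2m}\tau(j)\qquad(m\ge0,\ 1\le j\le n).$$
The function $\tau$ is decreasing, with $\tau(1)=1$, $\tau(n)=n^{-2}$ and $\tau(a/2)\le8\tau(a)$. It follows that $\psi$ is nonincreasing and that $\psi(k-n)\le n^2\psi(k)$.

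### A. Bounds at Every Threshold

**Theorem 2 (Upper Bound).** *For all $n,L\ge1$ and $1\le k\le\Gamma$,*
$$M(k)\le C^Ln^{dL}\psi(k).$$
*The bound also holds for networks with arbitrary skip connections.*

**Theorem 3 (Lower Bound).** *For all $n\ge9d$, $L\ge1$ and $1\le k\le\Gamma$,*
$$M(k)\ge c^Ln^{dL}\psi(k).$$

The upper bound starts from the following known result.

**Lemma 5 ([7] for $d=2$; [8] for $d\ge3$).** *Any $\mu$ distinct cells of an arrangement of at most $n$ hyperplanes in $\mathbb R^d$ have at most $C(\mu^{2/3}n^{d/3}+n^{d-1})$ faces in total.*

Apply this to the cells $\Omega$ with at least $a$ faces and solve for $\mu$. Together with the usual bound $\sum_{i\le d}\binom ni$ on the number of cells, this gives
$$\#\{\Omega\}\le Cn^d,\qquad \#\{\Omega: f(\Omega)\ge a\}\le Cn^d\tau(a)\quad(a>0). \tag{5}$$
The next lemma shows that adding a layer preserves the shape of $\psi$.

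**Lemma 6.** *For every such arrangement and every integer $k$,*
$$\sum_\Omega\psi\big(k-f(\Omega)\big)\le Cn^d\psi(k).$$

*Proof.* For $k\le0$ this is the first part of (5). Otherwise write $k=mn+j$ with $1\le j\le n$. Split the cells according to $f=f(\Omega)$, which is at most $n$.

*Cells with $f\le j/2$.* There are at most $Cn^d$ of them. Each has $\psi(k-f)\le n^{-2m}\tau(j/2)\le8\psi(k)$.

*Cells with $j/2<f\le j+n/2$.* There are at most $Cn^d\tau(j)$ of them, and each has $\psi(k-f)\le8n^{-2m}$. This inequality is clear if $f<j$ or $m=0$. In the remaining case $k-f=(m-1)n+j'$ with $n/2\le j'\le n$, and $\tau(j')\le8n^{-2}$.

*Cells with $f>j+n/2$.* There are at most $Cn^{d-2}$ of them. Each has $\psi(k-f)\le\psi(k-n)\le n^2\psi(k)$.

Each class contributes at most $Cn^d\psi(k)$. ∎

*Proof of Theorem 2.* For a realized pattern, let $\Omega_\ell\subseteq\mathbb R^d$ be the set defined by the frozen inequalities of layer $\ell$ alone. The polytope is $\bigcap_\ell\Omega_\ell$, so it has at most $\sum_\ell f(\Omega_\ell)$ faces. Put
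$$\Phi_\ell=\sum\psi\big(k-f(\Omega_1)-\dots-f(\Omega_\ell)\big),$$
where the sum is over the realized patterns of the first $\ell$ layers. In particular, $\Phi_0=\psi(k)$.

Fix a pattern of the first $\ell-1$ layers. It determines the frozen pre-activations of layer $\ell$, with or without skip connections. Its realized extensions give distinct cells $\Omega_\ell$ of one arrangement of at most $n$ hyperplanes. Lemma 6 therefore yields $\Phi_\ell\le Cn^d\Phi_{\ell-1}$.

Every polytope with at least $k$ faces contributes $1$ to $\Phi_L$, and $\Phi_L\le(Cn^d)^L\psi(k)$. ∎

*Proof of Theorem 3.* Take $\rho=1$ and $K=d-2$. For $d\ge3$ let $b=\lfloor(n-d-2)/(d-2)\rfloor$, which is at least $8$. For $d=2$ let $b=8$. Then
$$N=(b-7)^{d-2}\ge cn^{d-2}.$$
Put $\nu=\lfloor n/(2d+2)\rfloor$, so that $\nu\ge cn$. Write $k=mn+j$ with $0\le m<L$ and $1\le j\le n$. We first obtain, with $m+1$ layers, at least
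$$N^m\cdot cn^d\tau(j) \tag{6}$$
polytopes that have at least $k$ faces.

If $j>\nu$, then $\tau(j)\le Cn^{-2}$. Theorem 1(b), applied with $m+1$ layers and $Q_0$, gives $N^{m+1}$ polytopes with $(m+1)n\ge k$ faces. This proves (6).

If $j\le\nu$, apply Theorem 1(b) with $m$ layers and $Q_j$. Then apply Lemma 4 with
$$X_1=\lfloor\nu/j\rfloor,\qquad X_2=\lceil X_1/j\rceil,\qquad X_3=\dots=X_d=\nu .$$
Since $j(X_2-1)<X_1$, the left side of (4) is at most $2d\nu+2\nu\le n$. Also,
$$X_1X_2\ge\max\{X_1,X_1^2/j\}\ge\max\Big\{\frac{\nu}{2j},\frac{\nu^2}{4j^3}\Big\}\ge cn^2\tau(j).$$
This proves (6) again.

Finally, apply Lemma 4 another $L-m-1$ times, with $Q_0$ and all $X_i=\nu$. Each application multiplies the count by $\nu^d$. The total is at least $c^Ln^{dL-2m}\tau(j)$. ∎

**Remark 1. Reading the bounds.** For fixed $d$ and $L$, the choice $k=\lceil\Gamma/2\rceil$ gives $\Theta(n^{dL-2\lceil L/2\rceil})$ complicated polytopes.

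Since $c$ and $C$ do not depend on $L$, we may also fix the width and let the depth grow. For $k\ge1$, $\psi(k)$ is within a factor $n^2$ of $n^{-2k/n}$. Hence, for $0<\alpha\le1$ and $n\ge9d$,
$$c\,n^{d-2\alpha}\le\liminf_{L\to\infty}M(\lceil\alpha\Gamma\rceil)^{1/L}\le\limsup_{L\to\infty}M(\lceil\alpha\Gamma\rceil)^{1/L}\le C\,n^{d-2\alpha}.$$
Requiring a share $\alpha$ of the neurons to be faces thus lowers the exponent of the growth rate from $d$ to $d-2\alpha$. Skip connections do not change this exponent.

### B. Zero Biases and Low Rank

In [1], zero biases model initialization and low rank models the outcome of training. Both restrictions change the dimension in our bounds and leave $\psi$ unchanged.

**Theorem 4 (Zero Biases).** *For $d\ge2$, the bounds of Theorems 2 and 3 hold for the class of bias-free networks with $d+1$ inputs.*

*Proof.* The frozen pre-activations of a layer are now linear. Choose a nonzero linear functional $x_0$ whose kernel is none of their hyperplanes. Each face of a cell gives a face of its section by $x_0=1$ or by $x_0=-1$, and distinct faces give distinct faces. So a cell with at least $a$ faces has a section with at least $a/2$ faces. Thus (5) holds with a larger constant, and the proofs of Lemma 6 and Theorem 2 apply.

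For the lower bound, consider the network of Theorem 3. In each layer, a fixed linear combination of the frozen outputs equals $1$ for all counted patterns. In a copying layer, use a constant neuron. In a layer from Theorem 1(b), use the coefficient of $t^2$ in $\varepsilon^{-2}Ey_\ell$.

Replace every bias after the first layer by the corresponding multiple of this combination from the preceding layer. Replace the first-layer biases by multiples of a new input $x_0$. Each counted polytope is then the section $x_0=1$ of a polytope of a bias-free network, and the latter has at least as many faces. ∎

**Theorem 5 (Low Rank).** *Let $2\le d_0\le d$. For fully connected networks whose first weight matrix has rank at most $d_0$, the bounds of Theorems 2 and 3 hold with $d_0$ in place of $d$.*

*Proof.* These networks are exactly the compositions of a surjective linear map $\mathbb R^d\to\mathbb R^{d_0}$ with a network on $\mathbb R^{d_0}$. Taking preimages preserves the #faces. ∎

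## VI. Polytopes with the Maximum #Faces

At the top of the histogram, the constants per layer can be matched as well. Let $M^*_\rho$ be the maximum number of $\rho$-complete polytopes, so that $M^*_1=M(\Gamma)$.

### A. The Growth Rate per Layer

**Theorem 6.** *Let $1\le\rho\le d/2$ and $e=d-2\rho$. As $n\to\infty$,*
$$(M^*_\rho)^{1/L}=\big(1+O(n^{-1/2})\big)\frac{n^e}{e!},$$
*uniformly in $L$. The implied constant depends only on $d$.*

We need a one-layer estimate. Estimates of this kind are known [11]–[14], mostly for projective arrangements. We include a proof of the affine form, by the usual deletion and restriction.

**Lemma 7.** *Let $h_1,\dots,h_n$ be affine functions on $\mathbb R^{2\rho+e}$, with $n\ge2\rho+3$. The number of sign vectors $\sigma$ for which $(\sigma_ih_i)_i$ is $\rho$-complete is at most*
$$g(e,n)=\binom ne+2^{2\rho+3}\sum_{0\le i<e}\binom ni .$$

*Proof.* Call these sign vectors good. We claim that if $\sigma$ is good, $\gamma\ne0$, and $\sum_i\gamma_ih_i$ is a nonpositive constant, then
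$$\sigma_i\gamma_i<0\quad\text{for at least }\rho+1\text{ indices }i. \tag{7}$$
Otherwise the set $I$ of these indices has a witness. Evaluating there shows that the constant is $0$ and that $\gamma$ is supported on $I$. Evaluating at a witness for $\varnothing$ then shows that the constant is negative, a contradiction.

Let $e=0$. Any set $F$ of $2\rho+2$ indices supports a linear dependence $\gamma$ among the $h_i$. Applying (7) to $\pm\gamma$ shows that exactly $\rho+1$ of the products $\sigma_i\gamma_i$ are negative and $\rho+1$ are positive. So $\prod_{i\in F}\sigma_i$ is the same for all good $\sigma$. Comparing sets $F$ that differ in one index, we see that a good $\sigma$ is unique up to sign. Some nontrivial combination of $2\rho+1$ of the functions is a nonpositive constant. For it, (7) cannot hold for both $\sigma$ and $-\sigma$. Hence at most one sign vector is good.

Let $e\ge1$. For $n=2\rho+3$ the trivial bound $2^n$ suffices. For larger $n$, deleting the last sign of a good vector leaves a good vector for $h_1,\dots,h_{n-1}$. Suppose both extensions of a shorter vector are good. Then $h_n$ is nonconstant. For each $I\subseteq\{1,\dots,n-1\}$ with $|I|\le\rho$, the segment between the two witnesses crosses $h_n=0$ at a witness for the restricted functions. So the shorter vector is also good on this hyperplane. By induction, the count is at most $g(e,n-1)+g(e-1,n-1)=g(e,n)$. ∎

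*Proof of Theorem 6.* A sublist of a $\rho$-complete list is $\rho$-complete. Once the earlier signs are fixed, Lemma 7 therefore leaves at most $g(e,n)$ choices for the signs of a layer. Together with Theorem 1(a), this gives
$$N^L\le M^*_\rho\le g(e,n)^L. \tag{8}$$
We have $g(e,n)=(1+O(1/n))n^e/e!$. Taking $K=\lfloor\sqrt n\rfloor$ and $b=\lfloor(n-d-2)/K\rfloor$ in (1) gives $N=(1+O(n^{-1/2}))n^e/e!$. ∎

For $d=3$, $\rho=1$ and $n\ge13$, the choice $K=1$, $b=n-5$ in (8) gives
$$(n-12)^L\le M(\Gamma)\le(n+32)^L .$$

### B. Faces of All Dimensions

We recall McMullen's Upper Bound Theorem in its dual form ([18]; see [19, Section 8.4]). Among bounded $d$-polytopes with $\Gamma$ facets, the dual of the cyclic polytope has the most $i$-dimensional faces for every $i$. Call a bounded polytope *extremal* if it has $\Gamma$ facets and attains all these maxima.

An extremal polytope is *dual neighborly*: every set of at most $\lfloor d/2\rfloor$ facets is exactly the set of facets through some point of its closure. Conversely, a dual neighborly polytope with $\Gamma$ facets is extremal if each vertex lies on exactly $d$ facets. For a bounded polytope of a network, being dual neighborly with $\Gamma$ facets is the same as being $\lfloor d/2\rfloor$-complete.

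**Theorem 7.** *Let $n\ge3d+4$. If $d$ is even, the maximum number of extremal polytopes of a network is exactly $1$. If $d$ is odd, it lies between*
$$(n-3d-3)^L\quad\text{and}\quad(n+2^{d+2})^L .$$

*Proof.* Take $\rho=\lfloor d/2\rfloor$, so that $e=0$ for even $d$ and $e=1$ for odd $d$. The upper bounds follow from (8).

For the lower bounds, use Theorem 1(a) with $K=e$ and $b=n-d-2$. Then $N=1$ for even $d$ and $N=n-3d-3$ for odd $d$. It remains to arrange that each vertex lies on exactly $d$ facets. We do so by perturbing the biases.

The frozen gradients do not depend on the biases, so boundedness is preserved. Next, let $|I|\le\rho$. The witnesses for $I$ and for the sets $I\setminus\{z\}$ show that the frozen gradients indexed by $I$ are independent. The witness for $I$ can therefore be adjusted after any small perturbation, and $\rho$-completeness is preserved.

For a fixed pattern, the constant terms of the frozen pre-activations are a unitriangular linear function of the biases. The gradients of any $d+1$ of them are dependent, so a common zero imposes a nontrivial linear condition on the biases. A small perturbation avoids these finitely many conditions. All $N^L$ polytopes are then extremal. ∎

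**Remark 2. The examples are stable.** The lower bounds in Theorems 3, 6 and 7 hold on nonempty open sets of parameters. For Theorems 6 and 7, witnesses persist by the argument just given, and so do boundedness and the condition on vertices.

For Theorem 3, take a point just outside the relative interior of a face. The inequalities defining that face fail strictly there, and all others hold strictly. After a small perturbation the polytope is still nonempty and this is still true, so one of those inequalities still defines a face. Distinct faces remain distinct.

## VII. Conclusion

We have determined the worst-case tail of the histogram of #faces of a ReLU network at every threshold, up to a constant factor per layer. For polytopes bounded by all neurons, the growth rate per layer is asymptotically exact. The single maximal polytope of [1] cannot be improved for wide networks with two inputs, while with three or more inputs it can be replaced by exponentially many.

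These are worst-case results, and the extremal network depends on the threshold. They are consistent with the simple polytopes seen in experiments, and they show that any substantially smaller tail bound must use information about the weights. The best constants at intermediate thresholds remain open.
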